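# Coactive Learning from Effort Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning with local improvements, an expert repairs each proposed solution by a sequence of small edits, and the learner is charged the number of edits. We ask whether this number is enough to learn from when the edits and the repaired solution are both hidden. We show that it is, for every neighborhood structure, provided the expert's next edit depends only on the current solution. Even one bit per problem suffices: whether the expert met a deadline chosen by the learner. With $D$ edit operators and a class $\mathcal H$ of possible experts, only $O(D\log|\mathcal H|)$ proposals ever need repair, however many solutions there are. For linear utilities with normalized margin $1/N$, we give a dimension-free bound of $\tilde O(DN^3)$ on the total effort and prove it optimal up to logarithmic factors. In contrast, an accept/reject bit can require exponential effort. Finally, under the Learning with Errors assumption, no polynomial-time learner achieves polynomial effort from counts, although seeing just the first edit makes this easy.

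## Introduction

Consider a solver that drafts plans for a domain expert, who then finishes them in a separate tool. The finished plans may be confidential, or may never be sent back. What does come back is a record of how much work each draft needed. We would like the solver to improve from this record until the expert has nothing left to do.

Coactive learning (Shivaswamy and Joachims 2012) assumes that the improved solution is returned. So does online inverse optimization, where optimal regret is now known (Sakaue 2026; Gupta et al. 2026). Goetschalckx, Fern, and Tadepalli (2014), henceforth GFT, introduced a second signal. Their expert improves a solution by local operators, and the number of operator applications is both the learner's loss and part of its feedback. Their cost-sensitive Perceptron takes the direction of its update from the improved solution and the step size from this count. The present paper asks what can be done with the count alone.

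For example, take a Traveling Salesperson Problem (TSP) with $n$ cities and an expert who makes 2-opt moves. The learner submits one of $(n-1)!/2$ tours and hears that it took seven moves to fix. It learns neither the moves nor the quality of the tour, and the next problem has different cities. This is bandit feedback, whose price in mistake bounds is in general proportional to the number of possible answers (Auer and Long 1999; Daniely and Helbertal 2013; Filmus et al. 2024). We show that for edit counts the price is governed by the number of *operators*, here $O(n^2)$.

The closest work we know on this kind of feedback is by Kangasrääsiö and Kaski (2018) and Misra et al. (2026). The former develop inference methods for recovering rewards from summaries such as the duration of a trajectory. The latter analyze learning from edit costs, with sample bounds in terms of a coverage coefficient and the eluder dimension of the cost class. Our bounds involve neither quantity. Imitation learners use an expert's cost-to-go to obtain vanishing average regret (Ross and Bagnell 2014; Chang et al. 2015). An edit count is also a cost-to-go, and we use that fact to bound the total cost over an unlimited adversarial sequence. Emamjomeh-Zadeh and Kempe (2017) learn by proposing weighted medians in a graph of solutions, but their learner is shown an edge leading toward the target.

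Our main contribution is a local search on the *median predicted effort*. It always finds a solution that either needs no repair or gives informative feedback. We derive four learning algorithms from it and prove a nearly matching lower bound. We then show that weakening the feedback or the assumptions makes the cost exponential, and that polynomial cost cannot in general be achieved in polynomial time.

## Problem Setup

A problem $x$ has a finite set of solutions. Each solution $y$ has a feature vector $\phi(x,y)\in\mathbb R^d$ of norm at most $R$. There are $D$ operators $O_1,\dots,O_D$ mapping solutions to solutions, and an operator that does not apply returns its input. The learner knows the features and operators. We omit $x$ when it is clear.

The expert's utility is $U(y)=\langle w^*,\phi(y)\rangle$, where $w^*$ is unknown and $\|w^*\|\le W$. Write $\Delta_i(y)=\phi(O_iy)-\phi(y)$. The *gain* of operator $i$ at $y$ is $\langle w^*,\Delta_i(y)\rangle$. As in GFT, the expert only makes edits with gain at least $\kappa>0$. Let $I(y)$ be the set of operators with such a gain. We take $R,W,\kappa$ as known, put
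$$N=RW/\kappa,$$
and assume $N\ge1$. A repair has at most $2N$ edits.

**Assumption 1 (Memoryless Expert).** At each solution $y$ the expert either stops or applies an operator in $I(y)$. The choice depends only on $x$ and $y$.

Let $C(x,y)$ be the number of edits made starting from $y$. Assumption 1 gives the *descent property*
$$C(x,y)>0\quad\Longrightarrow\quad C(x,O_iy)\le C(x,y)-1\ \text{ for some } i. \tag{1}$$
A *model* $h$ is any nonnegative function $C_h(x,y)$ with this property. Its nonzero values are necessarily at least 1.

For a finite class of models, nothing more is needed. For arbitrary real weights we use one or both of the following.

**Assumption 2 (Known Rule).** The expert's choice is $\rho(x,y,I(y))$ for a known function $\rho$ with $\rho(x,y,I)\in I\cup\{\text{stop}\}$ for all $I$.

The standard example is the *first-improvement* expert, who applies the lowest-numbered operator in $I(y)$ and stops when $I(y)$ is empty.

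**Assumption 3 (Margin).** No gain lies strictly between $\kappa/2$ and $\kappa$.

In round $t$ the learner receives a problem $x_t$, possibly chosen adaptively, and proposes a solution $y_t$. The expert repairs it with $C_t$ edits. We consider three kinds of feedback:

- **Count:** the learner sees $C_t$.
- **Deadline:** the learner picks a number $b_t$ along with $y_t$, and sees only whether $C_t\le b_t$.
- **Accept/reject:** the learner sees only whether $C_t=0$.

A deadline affects only what is reported, and the learner always pays the full $C_t$. A round is *costly* if $C_t>0$. Let $M_T$ be the number of costly rounds among the first $T$. The total cost satisfies
$$M_T\le\sum_{t\le T}C_t\le 2N M_T .$$

## Learning Algorithms

All four algorithms use deadline feedback. Each keeps positive masses on finitely many models. It normalizes them to a distribution $\mu$ and calls Algorithm 1 to choose $(y_t,b_t)$. Define the median predicted effort by
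$$m(y)=\min\{c:\ \mu\{h:C_h(y)\le c\}\ge 1/2\}.$$

> **Algorithm 1: MedianDescent(problem $x$, distribution $\mu$)**
>
> 1. Start from any solution $y$.
> 2. While $m(O_iy)<m(y)$ for some $i$, set $y:=O_iy$.
> 3. If $m(y)=0$, return $y$ with deadline $0$.
> 4. Otherwise set $b:=m(y)-1$. Return, with deadline $b$, the solution $z\in\{y,O_1y,\dots,O_Dy\}$ that maximizes $\mu\{h:C_h(z)\le b\}$.

By (1), no single model has a local minimum above zero. If the median has one, the models must disagree about which way is downhill. There are only $D$ ways to go, so a sizable group of models agree on one of them, and step 4 tests this group against the majority.

A model is *refuted* in round $t$ if it mispredicts whether $C_t\le b_t$. The algorithms differ in which models they keep and how they treat refuted ones.

**Finite Class (FIN).** Give each model in a finite class $\mathcal H$ mass $1/|\mathcal H|$, and halve its mass whenever it is refuted. This is the weighted majority update (Littlestone and Warmuth 1994).

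**Net (NET).** For a vector $w$, let $I_w(y)=\{i:\langle w,\Delta_i(y)\rangle\ge 3\kappa/4\}$. Let $C_w$ count the edits made by the rule $\rho$ when it is given $I_w$ in place of $I$. This is a model. NET runs FIN on the models $C_w$, with $w$ ranging over a $\kappa/(9R)$-net of the ball of radius $W$.

**Perceptron Population (POP).** Start with the single model $C_w$ for $w=0$, with mass 1. When $w$ is refuted, replace it by one child for each pair $(y,i)$, where $y$ is a solution visited in its simulated repair of $y_t$ (including both ends) and $i\le D$. The child is
$$w'=\Pi\Big(w\pm\frac{\kappa}{16R^2}\,\Delta_i(y)\Big). \tag{2}$$
The sign is minus if $i\in I_w(y)$ and plus otherwise, and $\Pi$ projects onto the ball of radius $W$. Each child receives a $1/(8DN)$ fraction of its parent's mass. Branching over guesses of unseen feedback is a technique of Auer and Long (1999).

**Random Problems (IID).** Play arbitrarily in round 1. For $n=1,2,4,\dots$, do the following after round $n$. Call two weight vectors equivalent if, with the exact threshold $\kappa$, they give the same sets $I(y)$ at all solutions of the first $n$ problems. Pick one vector from each class and form its model, using $\rho$ and the threshold $\kappa$. Run a fresh copy of FIN on these models in rounds $n+1,\dots,2n$.

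## Cost Bounds

We first give the upper bounds, which are proved in Appendix A.

**Theorem 1.** *With deadline feedback, the following hold for every $T\ge2$.*

- **FIN.** *For any expert, if some $h\in\mathcal H$ has $C_h(x_t,y_t)=C_t$ in all but $K$ rounds, then*
$$M_T\le4(D+1)(\ln|\mathcal H|+K).$$
- **NET.** *Under Assumptions 1–3,*
$$M_T\le 4(D+1)\,d\ln(1+18N).$$
- **POP.** *Under Assumptions 1–3,*
$$M_T\le256(D+1)N^2\ln(8DN),\qquad \sum_{t\le T}C_t\le512(D+1)N^3\ln(8DN).$$
- **IID.** *Under Assumptions 1–2, if the problems are i.i.d. and have at most $S$ solutions each, then*
$$\mathbb E M_T=O\big(Dd\log(SDT)\log T\big).$$

The first three bounds involve neither $T$ nor the number of solutions. The FIN bound needs no margin and tolerates an expert who sometimes departs from every model. It covers, for instance, a steepest-ascent expert with known tie-breaking whose weights have $B$ bits each, for whom $M_T=O(DdB)$. Appendix E treats noisy timings and randomized experts.

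The next result shows that POP is nearly optimal among all learners, including those that see the exact count.

**Theorem 2.** *There are constants $c,N_0>0$ such that the following holds for all $D\ge5$ and $N\ge N_0$, in sufficiently high dimension. There is a fixed sequence of problems on which, for every randomized learner with count feedback, some first-improvement expert satisfying Assumptions 1–3 forces*
$$\mathbb E M_T\ge \frac{c\,DN^2}{\log^3N},\qquad \mathbb E\sum_{t\le T}C_t\ge\frac{c\,DN^3}{\log^3N}.$$

The optimal dimension-free total cost is therefore $\tilde\Theta(DN^3)$ for both count and deadline feedback. When the improved solution is visible and an exact solver is available, GFT's cost-sensitive Perceptron has total cost at most $4N^2$. Hiding the expert's work thus costs only a polynomial factor. The following theorem shows that this conclusion depends on each ingredient.

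**Theorem 3.** *For every $k\ge4$ and each setting below, there is a distribution of instances with $d,D,N$ polynomial in $k$ on which every randomized learner has at least $2^{k-4}$ costly rounds in expectation.*

*(a) Accept/reject feedback, with Assumptions 1–3.*

*(b) Count feedback and Assumption 3, with an expert who always finishes at the global optimum but may remember earlier edits.*

*(c) Count feedback and Assumptions 1–2, without the margin.*

Algorithm 1 uses only local search, but our learners may hold exponentially many models. This inefficiency cannot be removed in general.

**Theorem 4.** *Assume that Learning with Errors is hard for some polynomial modulus, as stated in Appendix D. Then there are distributions of instances, indexed by $\lambda$, with the following properties.*

- *The parameters $d,D,N$ are polynomial in $\lambda$, and the features and operators are computable in polynomial time.*
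- *The problems are i.i.d. given $w^*$, and the expert is a first-improvement expert satisfying Assumptions 1–3.*
- *For every polynomial $T(\lambda)$ and every randomized polynomial-time learner with count feedback, all of the first $T(\lambda)$ rounds are costly, except with negligible probability.*

On these instances POP has polynomial total cost, so the obstacle is purely computational. It disappears if the learner sees just the *first* edit, as in the Perceptron approach of GFT. Such a learner keeps one vector $w$, climbs in $O(N)$ steps to a solution with $I_w(y)=\emptyset$, and applies (2) to the edit it sees. By Lemma 2 in Appendix A, it has at most $64N^2$ costly rounds.

## Example Domains

We report no experiments, but spell out the bounds for two of GFT's domains.

**TSP.** With $n$ cities there are $O(n^2)$ 2-opt operators. For a first-improvement expert with a margin, NET has $O(n^2d\log(2N))$ costly rounds on any sequence of problems. For i.i.d. problems with continuous features and no margin, IID has $O(n^2d\,(n\log n+\log T)\log T)$ in expectation. The general bandit reductions carry a factor of $(n-1)!/2$.

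**Ranking.** Suppose the expert repeatedly swaps the first adjacent pair of documents whose linear scores are out of order by at least $\kappa$. Then $D=n-1$, and with a margin NET has $O(nd\log(2N))$ costly rounds, although there are $n!$ rankings.

In both domains, a fixed but unknown scanning order can be handled by including all $D!$ orders in the class. This adds $O(D^2\log D)$ costly rounds to the NET bound.

## Conclusions

The effort of a memoryless expert falls by one with each edit the expert makes. This fact is enough to learn from a single bit per problem, at a price proportional to the number of operators. Seeing the edits saves only a polynomial amount of expert effort, but under a standard assumption it saves a superpolynomial amount of computation.

Our lower bounds use specially constructed problems. We have not determined whether the factor $D$ is necessary for 2-opt or ranking, or whether these domains admit polynomial-time learners with polynomial total cost.

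## Appendix A: Proof of Theorem 1

**Lemma 1.** *Algorithm 1 terminates, and its output $(z,b)$ satisfies:*

*(i) $\mu\{h:C_h(z)\le b\}\ge\frac1{2(D+1)}$;*

*(ii) either $b=0$ or $\mu\{h:C_h(z)\ge b+1\}\ge\frac12$.*

*Proof.* The median strictly decreases on a finite set, so the search ends at some $y$. If $m(y)=0$, both claims are immediate.

Otherwise $m(y)\ge1$, and $b=m(y)-1\ge0$. At least half of the mass has $C_h(y)\le m(y)$. By (1), each such model has either $C_h(y)=0\le b$ or $C_h(O_iy)\le b$ for some $i$. One of the $D+1$ candidates therefore collects mass at least $1/(2(D+1))$, which proves (i).

Since $y$ is a local minimum, $m(z)\ge m(y)=b+1$. By the definition of the median, at least half of the mass has $C_h(z)\ge m(z)$. This proves (ii). ∎

It follows that *every costly round refutes at least a $1/(2(D+1))$ fraction of the mass*. If $C_t>b_t$, the models in (i) are refuted. If $0<C_t\le b_t$, then $b_t>0$ and the models in (ii) are refuted.

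Suppose that the initial mass is 1 and that refuted mass is always at least halved. Then the total mass never increases, and after $T$ rounds it is at most
$$\exp\Big(-\frac{M_T}{4(D+1)}\Big). \tag{3}$$
We now bound the total mass from below for each algorithm.

**Finite Class.** The given model keeps mass at least $2^{-K}/|\mathcal H|$. Comparing with (3) gives the bound.

**Net.** The standard volume argument gives a net with at most $(1+18N)^d$ points. One of them satisfies $|\langle w-w^*,\Delta_i(y)\rangle|\le2\kappa/9<\kappa/4$ for all $y$ and $i$. By Assumption 3 it has $I_w=I$, and hence $C_w=C$. Apply the FIN bound with $K=0$.

**Perceptron Population.** We use the usual Perceptron calculation.

**Lemma 2.** *Under Assumption 3, if $I_w(y)$ and $I(y)$ disagree about $i$, then the child (2) satisfies $\|w'-w^*\|^2\le\|w-w^*\|^2-W^2/(64N^2)$.*

*Proof.* Write $\Delta=\Delta_i(y)$ and $\eta=\kappa/(16R^2)$. If $i\in I_w(y)\setminus I(y)$, then $\langle w-w^*,\Delta\rangle\ge3\kappa/4-\kappa/2=\kappa/4$. If $i\in I(y)\setminus I_w(y)$, then $\langle w^*-w,\Delta\rangle\ge\kappa/4$. In either case, the step changes the squared distance to $w^*$ by at most
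$$-\eta\kappa/2+4\eta^2R^2=-\kappa^2/(64R^2)=-W^2/(64N^2).$$
Projection cannot increase the distance. ∎

Every member has norm at most $W$, so its simulated repair visits at most $8N/3+1\le4N$ solutions. It therefore has at most $4DN$ children, whose masses sum to at most half of its own. Thus (3) applies.

If $w$ is refuted, then $C_w(y_t)\ne C_t$. The sets $I_w$ and $I$ must then differ somewhere along its simulated repair, since otherwise the real repair would be identical. So some child makes the progress in Lemma 2. Follow such children, starting from $w=0$. The initial squared distance is at most $W^2$, so this line is replaced at most $64N^2$ times. Its current member always has mass at least $(8DN)^{-64N^2}$. Comparing with (3) bounds $M_T$, and $C_t\le2N$ bounds the total cost.

**Random Problems.** On $n$ problems, the equivalence class of $w$ is determined by its membership in at most $nSD$ halfspaces of $\mathbb R^d$. There are at most $G(n)=(nSD+1)^d$ such patterns.

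Consider the representative of $w^*$ chosen after round $n$. Let $K$ be the number of problems among $x_{n+1},\dots,x_{2n}$ on which its sets $I(y)$ are not all correct. If $K\ge j$, then some vector agrees with $w^*$ on the first $n$ problems and disagrees on at least $j$ of the next $n$.

We bound this event by symmetrization. Exchanging $x_t$ and $x_{n+t}$ with probability $1/2$, independently for each $t\le n$, leaves the distribution unchanged. Given the $2n$ problems, each of the at most $G(2n)$ patterns has the stated property with probability at most $2^{-j}$. Hence $\Pr[K\ge j]\le G(2n)2^{-j}$, and $\mathbb EK\le\log_2G(2n)+2$.

By the FIN bound, this epoch has $O(Dd\log(2nSD))$ costly rounds in expectation. There are $O(\log T)$ epochs. ∎

## Appendix B: Proof of Theorem 2

In each problem the expert follows a long hidden path. Its second half is the same in every problem, but the counts say nothing about that half until the learner has found the first half or made a lucky guess. The first half is replaced before this is likely to happen.

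**Construction.** Take $\kappa=1$, $R=2$, $W=N/2$, and set
$$q=D-1\ge4,\qquad \ell=\lceil\log_2(8N^2)\rceil,\qquad L=\lfloor N/4\rfloor,\qquad P=\Big\lfloor\frac{N^2}{8(2\ell+1)^3}\Big\rfloor .$$
For large $N_0$ we have $\ell\ge6$ and $L,P\ge1$. There are $P$ problems, each presented for $q$ consecutive rounds, so $T=Pq$.

The solutions of problem $p$ are the strings $u$ over $\{1,\dots,q\}$ of length at most $2\ell$, together with *tail points* $(u,j)$ for $|u|=2\ell$ and $1\le j\le L$. We call $u$ the string of $(u,j)$. The operators are as follows.

- If $|u|<2\ell$ and $i\le q$, then $O_i$ appends the letter $i$.
- If $|u|=2\ell$, then $O_1$ moves one step along $u,(u,1),\dots,(u,L)$.
- $O_D$ maps every solution to the empty string.

No other operator applies. Take orthonormal vectors $e_{p,u}$, one for each problem and string, and $e_a$, one for each string $a$ of length $\ell$. The features in problem $p$ are
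$$\phi(u)=e_{p,u},\qquad\phi(u,j)=e_{p,u}+(j/L)\,e_a,$$
where $a$ is the second half of $u$. Draw independent uniform strings $s,r_1,\dots,r_P$ of length $\ell$, and let
$$w^*=L\,e_s+\sum_{p=1}^P\ \sum_{u\text{ a prefix of }r_ps}(|u|+1)\,e_{p,u}.$$
Then $\|w^*\|^2\le L^2+P(2\ell+1)^3\le N^2/4$. All utilities are integers, so Assumption 3 holds.

**The counts.** From a prefix of $r_ps$, the only improving moves extend it to $r_ps$ and then follow its tail to the end. Call a solution *lucky* if its string begins with $r_p$, or has length $2\ell$ and ends with $s$.

Consider a solution that is neither lucky nor a proper prefix of $r_p$. It has utility 0, and its only improving move is to the empty string, which has utility 1. So a solution with string $u$ that is not lucky has cost
$$\begin{cases}2\ell+L-|u|&\text{if $u$ is a proper prefix of }r_p,\\ 2\ell+L+1&\text{otherwise.}\end{cases} \tag{4}$$
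Both values are at least $L$.

Define an ideal run in which the learner always receives (4). It agrees with the real run up to and including the first lucky proposal. It is therefore enough to bound the probability of a lucky proposal in the ideal run.

**Guessing $s$.** The ideal run is independent of $s$. The probability that some proposed string has length $2\ell$ and ends with $s$ is at most
$$Pq/q^\ell\le N^24^{1-\ell}\le N^22^{-\ell}\le1/8.$$

**Finding $r_p$.** Fix the learner's random choices and $r_1,\dots,r_{p-1}$. Suppose some proposal for problem $p$ begins with $r_p$, and mark the first round in which this happens. Also mark each earlier round of this problem whose proposal is a nonempty proper prefix of $r_p$, longer than any such prefix proposed for this problem before. At most $\ell$ of the $q$ rounds are marked.

The set of marked rounds determines $r_p$. To see this, replay the learner while tracking the longest known prefix $v$, initially empty. In an unmarked round, the proposal is a proper prefix of $r_p$ exactly when it is a prefix of $v$. In a marked round other than the last, it is a proper prefix and becomes the new $v$. In both cases (4) can be evaluated. The last marked proposal displays $r_p$.

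The number of values of $r_p$ that the learner finds is therefore at most
$$\sum_{i\le\ell}\binom qi\le\Big(\frac q4\Big)^\ell\Big(1+\frac4q\Big)^q\le e^4\Big(\frac q4\Big)^\ell .$$
So it finds $r_p$ with probability at most $e^44^{-\ell}\le2^{-\ell}$. Summing over the $P\le N^2$ problems gives at most $1/8$.

With probability at least $3/4$, no proposal is lucky, and all $Pq$ rounds cost at least $L$. By averaging, this also holds for some fixed $w^*$. Since $Pq=\Omega(DN^2/\log^3N)$ and $L=\Omega(N)$, the theorem follows. ∎

## Appendix C: Proof of Theorem 3

Let $\kappa=1$ and $T=2^{k-2}$, and draw $s$ uniformly from $\{\pm1\}^k$. In each construction a solution contains a guess $g\in\{\pm1\}^k$. Whenever $g\ne s$, the feedback is given by a formula that does not involve $s$.

An ideal run that always uses this formula is independent of $s$. It proposes $g=s$ with probability at most $T2^{-k}=1/4$, and otherwise it equals the real run. We show that each ideal round is costly with probability at least $1/2$. This gives $\mathbb EM_T\ge T/4=2^{k-4}$.

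**(a)** Solutions are vectors $g$, each operator flips one coordinate, and $U(g)=\langle s,g\rangle$. The first-improvement expert rejects every $g\ne s$.

**(b)** Solutions are pairs $(g,j)$ with $0\le j\le2k$, and $U(g,j)=(k+1)\langle s,g\rangle+j$. For $i\le k$, operator $i$ flips $g_i$ and resets $j$ to 0. Two more operators increase $j$ by 1 and by 2. All gains are integers.

Suppose $g$ has $a\ge1$ wrong coordinates. The expert corrects them, gaining at least 2 each time. The expert then makes $a$ double steps and $2k-2a$ single steps, ending at the global optimum $(s,2k)$. The count is $2k$ for every $a\ge1$.

**(c)** Draw $\theta$ uniformly from $[0,1]$, independently of $s$. Let $\theta_t$ be the midpoint of the dyadic interval of length $2^{1-t}$ that contains $\theta$. The signs $\xi_t=\operatorname{sign}(\theta-\theta_t)$ are independent and uniform, and $\theta_t$ is determined by $\xi_1,\dots,\xi_{t-1}$.

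Solutions are triples $(g,u,v)$ with $u\in\{\pm1\}$ and $v\in\{0,1\}$. In round $t$ take $\phi=(g,\,uv,\,-v(3+u\theta_t))$ and $w^*=(2s,\theta,1)$, so that
$$U(g,u,v)=2\langle s,g\rangle+v\big(u(\theta-\theta_t)-3\big).$$
From $(g,u,1)$, the only move is to $(g,u,0)$, with gain at least 2. From $(g,u,0)$, operator $i$ flips $g_i$, negates $u$, and sets $v=1$. Its gain is negative if $g_i=s_i$. Otherwise its gain is $1-u(\theta-\theta_t)$, which is at least 1 exactly when $u\ne\xi_t$.

For $g\ne s$, the first-improvement expert therefore has cost $v+2\cdot\mathbf 1[u\ne\xi_t]$. In the ideal run, $\xi_t$ is independent of the learner's proposal in round $t$, so the round is costly with probability at least $1/2$. ∎

## Appendix D: Proof of Theorem 4

We use the following form of the Learning with Errors (LWE) assumption (Regev 2009). There are a polynomially bounded modulus $q(\lambda)\ge4$ and an efficiently samplable distribution of integer errors $e$ with $|e|<q/8$. For a uniform secret $s\in\{0,\dots,q-1\}^\lambda$, any polynomial number of samples $(a,\langle a,s\rangle+e\bmod q)$ with uniform $a$ are computationally indistinguishable from uniform pairs. This assumption implies the existence of a one-way function $f$.

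Our expert decrypts a message by making edits, and the count reveals information only about that message. Expressing lattice decryption through linear thresholds is an idea of Klivans and Sherstov (2009).

**Construction.** Let $\kappa=1$, $Z=\lambda q^2$, $A=\lambda(Z+1)$, and $D=Z+1$. Draw $s$ as above and an independent uniform $s'\in\{\pm1\}^\lambda$. Set $w^*=(s,As',1)$.

Each round draws a fresh uniform message $r\in\{0,1\}^\lambda$. The problem consists of $f(r)$ and $\lambda$ pairs
$$(a_i,c_i),\qquad c_i=\langle a_i,s\rangle+e_i+r_i\lfloor q/2\rfloor\bmod q.$$
Let $z_i=\langle a_i,s\rangle\in\{0,\dots,Z\}$, computed over the integers.

A solution is $(g;v_1,\dots,v_j)$ with $g\in\{\pm1\}^\lambda$, $0\le j\le\lambda$, and each $v_i\in\{0,\dots,Z\}$. Its features and utility are
$$\phi=\Big(\sum_{i\le j}a_i,\ g,\ \sum_{i\le j}(1-v_i)\Big),\qquad U=A\langle s',g\rangle+\sum_{i\le j}(z_i-v_i+1).$$
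The last sum has absolute value at most $A$. Utilities are integers, so Assumption 3 holds, and all parameters are polynomial in $\lambda$.

Define $r'_i=0$ if $c_i-v_i$ is at distance less than $q/4$ from a multiple of $q$, and $r'_i=1$ otherwise. If $v_i=z_i$, then $r'_i=r_i$. The operators are as follows.

- If $j<\lambda$, they append $v=Z,Z-1,\dots,0$, in this order. The gain is $z_{j+1}-v+1$, so the first-improvement expert appends exactly $z_{j+1}$.
- If $j=\lambda$ and $f(r')=f(r)$, no operator applies.
- If $j=\lambda$ and $f(r')\ne f(r)$, operator $i\le\lambda$ flips $g_i$ and erases the list. Its gain is at least $A$ if $g_i\ne s'_i$, and is negative otherwise.

**The counts.** Suppose $g\ne s'$. The expert first completes the list. If the test on $f$ fails, the expert flips one coordinate, writes the correct list, and stops. The cost is
$$\lambda-j+(\lambda+1)\cdot\mathbf 1\big[f(r'_1\cdots r'_j\,r_{j+1}\cdots r_\lambda)\ne f(r)\big]. \tag{5}$$
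This can be computed from the problem, the proposal, and $r$, without $s$ or $s'$. It is zero only if $j=\lambda$ and $r'$ is a preimage of $f(r)$.

**Reduction.** Consider the ideal run that always reports (5). It is independent of $s'$, so it differs from the real run with probability at most $T2^{-\lambda}$. Let $E$ be the event that it ever reports zero.

Given $\lambda T$ LWE samples, we can choose the messages ourselves, simulate the ideal run, and test for $E$ in polynomial time. Replacing the samples by uniform pairs therefore changes $\Pr[E]$ only negligibly.

With uniform pairs, the $(a_i,c_i)$ are independent of the messages. Given a challenge $f(r)$, choose $t\le T$ uniformly and simulate the earlier rounds with messages of our own. In round $t$, present $f(r)$ with uniform pairs, and output the string $r'$ decoded from the learner's proposal. This inverts $f$ with probability at least $\Pr[E]/T$. Hence $\Pr[E]$ is negligible, and so is the probability of a zero-cost round in the real run. ∎

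## Appendix E: Bounds for Noisy Data

Now let the expert draw each edit from a distribution that depends only on $(x,y)$. Whether the expert stops is still determined by $(x,y)$. The expected count $\bar C$ is either zero or one more than an average over neighbors, so it satisfies (1) and is a model.

Suppose the learner sees only a timing $\tau_t=\bar C(x_t,y_t)+\xi_t$. Given the past and $(x_t,y_t)$, assume that $\mathbb E e^{a\xi_t}\le e^{a^2\sigma^2/2}$ for all real $a$, where $\sigma>0$ is known. The term $\xi_t$ includes both measurement error and the expert's randomness. Modify FIN so that in each round it multiplies the mass of $h$ by $\exp\big(-(\tau_t-C_h(x_t,y_t))^2/(4\sigma^2)\big)$.

**Theorem 5.** *If $\bar C\in\mathcal H$, then for every $T$,*
$$\mathbb EM_T\le2(D+1)(1+32\sigma^2)\ln|\mathcal H|.$$

*Proof.* Let $\Phi_t$ be the total mass after round $t$ divided by the mass of $\bar C$. Then $\Phi_0=|\mathcal H|$ and $\Phi_t\ge1$. Put $\delta_h=C_h(y_t)-\bar C(y_t)$. Conditionally on the past and $(x_t,y_t)$,
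$$\mathbb E\frac{\Phi_t}{\Phi_{t-1}}=\sum_h\mu(h)\,\mathbb E\exp\Big(\frac{2\delta_h\xi_t-\delta_h^2}{4\sigma^2}\Big)\le\sum_h\mu(h)\,e^{-\delta_h^2/(8\sigma^2)}\le1 .$$

A round is costly exactly when $\bar C(y_t)\ge1$. In such a round, mass at least $1/(2(D+1))$ has $|\delta_h|\ge1/2$. If $\bar C(y_t)\ge b_t+1/2$, this follows from Lemma 1(i). Otherwise $b_t>1/2$, and it follows from Lemma 1(ii).

Since $1-e^{-u}\ge u/(1+u)$ for $u\ge0$, the expected ratio in a costly round is at most $1-\alpha$, where
$$\alpha=\frac1{2(D+1)(1+32\sigma^2)}.$$
Applying Jensen's inequality in each round and summing gives $0\le\mathbb E\ln\Phi_T\le\ln|\mathcal H|-\alpha\,\mathbb EM_T$. ∎

## References

Auer, P., and Long, P. M. 1999. Structural results about on-line learning models with and without queries. *Machine Learning* 36:147–181.

Chang, K.-W.; Krishnamurthy, A.; Agarwal, A.; Daumé III, H.; and Langford, J. 2015. Learning to search better than your teacher. In *ICML*.

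Daniely, A., and Helbertal, T. 2013. The price of bandit information in multiclass online classification. In *COLT*.

Emamjomeh-Zadeh, E., and Kempe, D. 2017. A general framework for robust interactive learning. In *NIPS*.

Filmus, Y.; Hanneke, S.; Mehalel, I.; and Moran, S. 2024. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453.

Goetschalckx, R.; Fern, A.; and Tadepalli, P. 2014. Coactive learning for locally optimal problem solving. In *AAAI*. arXiv:1404.5511.

Gupta, A.; Guruganesh, G.; Lin, H.; Mirrokni, V.; Paes Leme, R.; and Woodruff, D. P. 2026. Optimal and efficient online inverse optimization. arXiv:2610.08735.

Kangasrääsiö, A., and Kaski, S. 2018. Inverse reinforcement learning from summary data. *Machine Learning* 107. arXiv:1703.09700.

Klivans, A. R., and Sherstov, A. A. 2009. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences* 75(1):2–12.

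Littlestone, N., and Warmuth, M. K. 1994. The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Misra, D.; Pacchiano, A.; Chi, T.-C.; and Gao, G. 2026. Principled fine-tuning of LLMs from user-edits: A medley of preference, supervision, and reward. arXiv:2601.19055.

Regev, O. 2009. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* 56(6).

Ross, S., and Bagnell, J. A. 2014. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Sakaue, S. 2026. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

Shivaswamy, P., and Joachims, T. 2012. Online structured prediction via coactive learning. In *ICML*. arXiv:1205.4213.
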